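# A Shorter Explanation of "Explaining Away"

Claude

*Autonomous unpublished manuscript*

***Abstract*—Independent causes can become competitors once their common effect is observed. Wellman and Henrion characterized this behavior by *negative product synergy*. This note gives a short, self-contained proof of their theorem under their assumptions: ordered causes, discrete or continuous, that are independent in each context, and a positive likelihood. Dividing the likelihood by its value at a threshold expresses the posterior odds of one cause as a fraction whose numerator falls and whose denominator rises as the other cause increases. The proof covers both of their descriptions of influence: likelihood ratios, for a given distribution, and stochastic dominance, for which necessity requires the prior to vary.**

## I. Explaining Away

In Pearl's example [7], wet grass suggests that the sprinkler has been running, and news of rain weakens the suggestion. Now give the sprinkler three settings: off, low, and high. News of rain should lower the probability that the setting was at least low, and also the probability that it was high. Each statement concerns all the settings on one side of a threshold. Wellman and Henrion [9, Theorem 1] showed that such conclusions are governed by *product synergy*, a condition that compares only two settings at a time. The binary case is due to Henrion and Druzdzel [3].

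The work in proving this theorem lies in passing from pairs of values to thresholds. The proof in [9] cancels factors in Bayes's rule to obtain a monotone likelihood ratio. The same cancellation underlies the odds-ratio formula for selection bias [4]. For the passage to thresholds, [9] refers to Wellman [8] and to Milgrom [6], whose proof integrates a likelihood-ratio inequality over each of two arguments in turn. Carter [1] points out that the resulting equivalence holds only when the prior is allowed to vary.

The closest direct proof is that of Druzdzel and Henrion [2, first half of the proof of Theorem 3], for variables with finitely many values. It subtracts two posterior probabilities, puts them over a common denominator, and expands the numerator as a double sum of determinants. It then removes part of the sum by antisymmetry and reads off the signs of the remaining terms.

This note replaces that computation with one division: the likelihood is measured relative to its value at the threshold. The conclusion can then be read from Bayes's rule, without a double sum, a repeated integration, or an appeal to a theorem on stochastic orders.

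The ingredients have precedents. Dividing a tail probability by the density at its endpoint is the textbook way to compare hazard rates and reverse hazard rates [5, Appendix B]. Here that device is applied to the likelihood, on both sides of the threshold at once. Posterior odds appear in [6], and two-point priors are used for necessity in both [6] and [2]. The likelihood-ratio step is the calculation of [9] in condensed form. What I offer is the shorter route from product synergy to explaining away.

Section II fixes the definitions, and Section III states the theorem and illustrates the argument. Section IV examines the role of the prior. The proofs are in the Appendix.

## II. Qualitative Influences

Let $a$ and $b$ be real-valued predecessors of $c$ in a qualitative probabilistic network (QPN), and let $c_0$ be the observed value of $c$. Write $x$ for the other predecessors of $c$ and $y$ for the predecessors of $b$. An assignment $w=(x,y)$ is a *context*. The letter $f$ denotes a mass function or a density, and *increasing* and *decreasing* are meant weakly.

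Two assumptions are in force in each context:

- **(A1)** The likelihood $L(a,b)=f(c_0\mid abw)=f(c_0\mid abx)$ is positive.
- **(A2)** The causes $a$ and $b$ are independent given $w$.

Both come from [9]. The first is the network's conditional independence together with the positivity convention in footnote 3 of that paper. The second is its hypothesis $S^0(a,b,G)$ as used in its proof, where $f(a\mid bxy)=f(a\mid by)=f(a\mid y)$.

Let $p(a)=f(a\mid w)>0$, and let $Q$ be the distribution of $b$ given $w$, called the *prior*. As in [9], the conditional distributions are assumed to be well defined. Thus, only priors for which the normalizing integrals in Bayes's rule are finite are considered.

In [9], the negative intercausal influence $S^-(a,b,obs(c_0,G))$ is described in two ways.

**Definition 1** *(Negative Intercausal Influence):* After observation of $c_0$, the influence of $a$ on $b$ is negative in the *dominance sense* if

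$$\Pr(b\ge t\mid a c_0 w) \tag{1}$$

is decreasing in $a$ for every context $w$ and every value $t$ of $b$. It is negative in the *ratio sense* if

$$\frac{f(a\mid b=u,\,c_0w)}{f(a\mid b=v,\,c_0w)} \tag{2}$$

is decreasing in $a$ for every $w$ and all values $u>v$ of $b$.

## III. The Intercausal Relation

For two values $u$ and $v$ of $b$, put

$$R_a(u,v)=\frac{L(a,u)}{L(a,v)}.$$

This ratio measures how strongly the observation favors $u$ over $v$ when the other cause is at level $a$.

**Theorem 1** *(Explaining Away [9]):* Under (A1) and (A2), the following are equivalent:

1. In every context, $R_a(u,v)$ is decreasing in $a$ whenever $u>v$.
2. The influence of $a$ on $b$ given $c_0$ is negative in the ratio sense.
3. For every prior, the influence of $a$ on $b$ given $c_0$ is negative in the dominance sense.

The equivalence also holds with "increasing" or "constant" in place of "decreasing," both here and in Definition 1.

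**Definition 2** *(Product Synergy [9]):* Condition 1 is *negative product synergy*, written $X^-(\{a,b\},c_0,G)$. Its increasing and constant versions are $X^+$ and $X^0$.

Condition 1 is inequality (2) of [9]. The equivalence of conditions 1 and 2 is what the Appendix of that paper proves. The equivalence with condition 3 is the part it leaves to the literature.

The sprinkler shows how the proof works. Suppose the probabilities of wet grass are as follows.

| | off | low | high |
|---|---|---|---|
| no rain | 0.1 | 0.4 | 0.5 |
| rain | 0.6 | 0.8 | 0.9 |

Rescaling a row does not change the posterior distribution of the setting given that row. To ask whether the setting was at least low, divide each row by its entry under "low."

| | off | low | high |
|---|---|---|---|
| no rain | 1/4 | 1 | 5/4 |
| rain | 3/4 | 1 | 9/8 |

Negative product synergy now says that rain raises the weights to the left of the threshold and lowers those to the right. Whatever the prior, rain therefore lowers the odds that the setting was at least low. With a uniform prior, they fall from $9$ to $17/6$.

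## IV. The Role of the Prior

This section explains the quantifier in condition 3. The proof of Theorem 1 does not depend on it.

### A. A Fixed Prior

Negative product synergy gives dominance for each prior, but dominance for a single prior does not give negative product synergy. This is an instance of the distinction drawn in [1].

Change the rain row of the first table to $(0.5,\,0.6,\,0.9)$, and keep the uniform prior. News of rain lowers the probability of "at least low" from $0.9$ to $0.75$, and that of "high" from $0.5$ to $0.45$. Yet it raises $R_a(\text{high},\text{low})$ from $5/4$ to $3/2$.

The dominance reading of the theorem must therefore range over priors. This suits a QPN, whose signs leave the numbers unspecified. Assigning $b$ any one distribution, the same for all $y$, satisfies every weak sign constraint on the links into $b$.

### B. Positive Priors

The proof of necessity uses priors concentrated on two values. A reader who wants the priors themselves to be positive can use the following variant.

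**Theorem 2:** Assume (A1) and (A2). Suppose either that $b$ is discrete and its given prior has a positive mass function, or that $b$ ranges over an interval, its given prior has a positive density, and $L$ is continuous in $b$. Then Theorem 1 remains true when condition 3 is restricted to priors with a positive mass function or a positive density, respectively.

## V. Conclusions

For independent causes and a positive likelihood, product synergy describes how one cause changes the weight of each value of the other relative to a threshold. Written in those relative weights, the posterior odds exhibit explaining away directly. The same formula, evaluated at a two-point prior, returns the synergy condition, so one identity gives both directions of the dominance characterization.

## Appendix: Proofs

**Theorem 1:** Under (A1) and (A2), negative product synergy (condition 1), negative influence in the ratio sense (condition 2), and negative influence in the dominance sense for every prior (condition 3) are equivalent. The same holds for the positive and zero versions.

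*Proof:* Fix a context. By (A1), (A2), and Bayes's rule, the joint posterior of $a$ and $b$ is proportional to $p(a)\,L(a,b)\,Q(db)$.

$1\Leftrightarrow2$. As a function of $a$, the ratio (2) is a positive constant times $p(a)L(a,u)/\big(p(a)L(a,v)\big)=R_a(u,v)$.

$1\Rightarrow3$. Fix $Q$ and $t$. If $Q(b<t)=0$, then (1) equals $1$ for all $a$. Otherwise, form the posterior odds and divide numerator and denominator by $p(a)L(a,t)$:

$$\frac{\Pr(b\ge t\mid ac_0w)}{\Pr(b<t\mid ac_0w)}
=\frac{\displaystyle\int_{b\ge t}R_a(b,t)\,Q(db)}{\displaystyle\int_{b<t}\frac{1}{R_a(t,b)}\,Q(db)}. \tag{3}$$

By condition 1, the upper integrand decreases in $a$ and the lower integrand increases. Hence the odds decrease, and so does (1).

$3\Rightarrow1$. Given $u>v$, let $Q$ put mass $1/2$ on each, and take $t=u$. The odds (3), which decrease in $a$ by condition 3, then equal $R_a(u,v)$.

Exchanging "increasing" and "decreasing" proves the positive version. The two versions together give the zero version. □

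**Theorem 2:** Under (A1) and (A2), positive priors suffice in condition 3 if the given prior is positive and either $b$ is discrete, or $b$ has a density on an interval and $L$ is continuous in $b$.

*Proof:* Only $3\Rightarrow1$ needs proof. Fix a context and values $u>v$, and let $Q$ be the given positive prior.

In the discrete case, take $t=u$ and let $M$ put mass $1/2$ on each of $u$ and $v$. In the continuous case, take $v<t<u$. Choose two compact intervals of small length $\eta$ in the range of $b$, containing $u$ and $v$ respectively and lying on opposite sides of $t$. Let $M$ spread mass $1/2$ uniformly over each.

For $0<\epsilon<1$, the prior $(1-\epsilon)M+\epsilon Q$ is positive and has finite normalizing integrals. Under it, the probability (1) is

$$\frac{(1-\epsilon)\int_{b\ge t}L(a,b)\,M(db)+\epsilon\int_{b\ge t}L(a,b)\,Q(db)}{(1-\epsilon)\int L(a,b)\,M(db)+\epsilon\int L(a,b)\,Q(db)},$$

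which decreases in $a$ by hypothesis. Let $\epsilon\to0$ and then, in the continuous case, $\eta\to0$. For each $a$, the limit is $R_a(u,v)/(1+R_a(u,v))$. A pointwise limit of decreasing functions is decreasing, so $R_a(u,v)$ decreases in $a$. The other signs follow as before. □
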